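# Markov Memory Removes the Cost of Decentralization in Multi-Player Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decentralized bandit problem of Liu, Liu and Zhao under their exogenous restless model. Several players share Markovian arms with unknown dynamics, and an arm moves only when it is played. A player sees the state of its chosen arm and cannot detect collisions. Logarithmic regret is known to be achievable given bounds on the mixing rates and the reward gaps. We construct a policy whose regret has *exactly the optimal leading constant of the centralized problem* whenever at least one optimal arm has memory. Its regret is logarithmic on every instance, and its expected total number of collisions is finite. It needs no bound on the reward gaps and allows tied means. The players signal through the arm states, and the same mechanism makes pre-agreed ranks unnecessary. For i.i.d. arms, the centralized constant is unattainable in general and players without ranks suffer linear regret.

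## I. Introduction

### A. Markovian Bandits with a Single Decision Maker

In a multi-armed bandit, a player repeatedly chooses among $N$ arms with unknown reward laws. Its regret is the reward lost through not knowing these laws. Lai and Robbins [1] showed that the optimal regret is logarithmic in time and found its leading constant. Anantharam, Varaiya and Walrand [2] did the same for $M$ simultaneous plays and rested Markovian arms from a one-parameter family. Moulos [3] gave a finite-time analysis for exponential families of chains. Constants defined by minimizing a divergence over richer families appear in [4], [5]. For chains outside one-parameter families, the index policies of [6], [7] have logarithmic regret, without a matching constant in general.

### B. Bandits with Distributed Players

When the $M$ plays are made by separate players, two of them may collide on an arm. Logarithmic regret for i.i.d. rewards was obtained in [8], [9]. Boursier and Perchet [10] observed that players who sense collisions can use them to send bits. Proutiere and Wang [11] used this to attain the centralized constant for Bernoulli arms. Signaling remains possible when a collision is visible only as a lost reward [12], [13].

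If collisions do not affect the observations, these signals are unavailable. Near-optimal worst-case dependence on time is still achievable [14], but Liu and Sellke [15] proved that the centralized dependence on the reward gap is not.

Liu, Liu and Zhao [16], [17] introduced the Markovian model studied here. Their decentralized RUCB policy uses pre-agreed ranks and no collision information. Theorem 1 of [16] gives logarithmic regret for reversible aperiodic chains with distinct means. It requires bounds on the rewards, the numbers of states, the spectral gaps and the gaps between the means. Their version without ranks requires observable collisions. Later work on player-dependent Markovian rewards uses explicit messages [18] or rewards erased by collisions [19]. None of these results identifies the optimal constant for distributed players on Markovian arms.

### C. Main Results

Let $C^*$ be the constant in the lower bound for a central controller that sees all observations. In the model of [16, Theorem 1], we prove the following.

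1. One policy has regret $(C^*+o(1))\ln t$ whenever some optimal arm has memory, however weak. On every instance its regret is at most $(MC^*+o(1))\ln t$, and its expected number of collisions over the infinite horizon is finite.
2. When some optimal arm has memory, the constant $C^*$ is also attained by identical players without ranks, still with no collision information.
3. Neither statement about $C^*$ holds if the memory assumption is dropped.

To our knowledge, this is the first policy to attain the centralized constant with undetectable collisions.

The policy exploits the restlessness that players cause for one another. Suppose a player leaves an arm with transition matrix $P$ for one slot. On returning, it sees a step of $P^2$ if someone else played the arm, and a step of $P$ otherwise. These matrices differ exactly when the arm has memory. Two players can therefore send a signal by swapping optimal arms, which costs no regret. The difficulty is that players who disagree about the best arms might produce such a signal by accident. Our schedule rules this out whatever the players believe.

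Several ingredients are borrowed. Deterministic epochs follow [16], and leaving exploration to one leader follows [11]. Checking a candidate solution by likelihood ratio tests goes back to [5], and redrawing ranks at random to [9]. Signaling through the state of a system is a classical theme of decentralized control [20]. The new element is a signal through the arms that is free when the players agree and reliable when they do not.

**Notation.** The letter $c$ denotes a finite positive constant that may change from line to line. It may depend on the instance and on fixed auxiliary parameters, but not on time or on the epoch. We write $\delta_n$ for any sequence bounded by $ce^{-n^3/c}$, and set $\inf\emptyset=\infty$ and $1/\infty=0$.

## II. Problem Formulation

There are $M\ge2$ players and $N>M$ independent arms. Arm $i$ has a finite state space $\mathcal S_i\subset(0,\infty)$, an irreducible transition matrix $P_i$, and an arbitrary initial law. Its stationary law is $\pi_i$ and its mean is $\mu_i=\sum_s s\pi_i(s)$. The mean of a general chain $Q$ is written $\mu(Q)$.

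In each slot every player picks an arm and observes its current state, and nothing else. An arm picked by at least one player is *engaged* and then makes one transition. The other arms stay frozen. An arm picked by exactly one player pays its state. After a collision it pays either its state, shared among the players, or nothing. Our results cover both conventions.

The players know $M$ and $N$ and share a clock and the arm labels. Unless stated otherwise, they have distinct ranks $1,\dots,M$.

Order the means as $\mu_{\sigma(1)}\ge\dots\ge\mu_{\sigma(N)}$. With $R(t)$ the total reward up to slot $t$, the regret is
$$r(t)=t\sum_{i=1}^M\mu_{\sigma(i)}-\mathbb E R(t).$$
Put $\mu^*=\mu_{\sigma(M)}$ and $\Delta_i=(\mu^*-\mu_i)^+$. Arm $i$ is *optimal* if $\Delta_i=0$ and *bad* otherwise.

An arm *has memory* if the rows of $P_i$ are not all equal. This is equivalent to $P_i^2\ne P_i$, because $P_i^2=P_i$ says that every row is stationary and hence equals $\pi_i$. An instance is *i.i.d.* if no arm has memory and every arm starts from its stationary law.

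The players know families $\mathcal Q_i\ni P_i$, in either one of two forms.

- **(A) Known state spaces.** $\mathcal Q_i$ consists of all irreducible chains on $\mathcal S_i$. They may be periodic, nonreversible or arbitrarily slow to mix.
- **(B) Known bounds.** For given $\bar s>0$ and $\epsilon\in(0,1]$, $\mathcal Q_i$ consists of all finite irreducible reversible chains with states in $(0,\bar s)$ and all nontrivial eigenvalues at most $1-\epsilon$. The state spaces are unknown.

Form (B) asks for only two of the four bounds used in [16, Theorem 1].

Define
$$I(P_i\|Q)=\sum_{s,s'}\pi_i(s)P_i(s,s')\ln\frac{P_i(s,s')}{Q(s,s')},$$
where $Q(s,s')=0$ unless both arguments are states of $Q$. Let
$$K_i(x)=\inf\{I(P_i\|Q):Q\in\mathcal Q_i,\ \mu(Q)>x\},\qquad C^*=\sum_{i\text{ bad}}\frac{\Delta_i}{K_i(\mu^*)}.$$
A policy is *uniformly good* if $r(t)=o(t^\alpha)$ for every $\alpha>0$, all chains in these families and all initial laws.

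## III. The Audit-and-Call Policy

Time is divided into epochs $n=1,2,\dots$, and each epoch into windows of predetermined lengths. Set
$$m_n=2^{n^2},\qquad \gamma_n=m_n^{-1/4},\qquad \beta_n=\ln\frac{n\,m_{n+1}}{m_n}.$$
Players learn in *audits* and signal in *calls*. Fig. 1 shows how the two are combined.

### A. Plans and Seats

Each player keeps a *plan* $z\in\{+,0,-\}^N$. A plan has fewer than $M$ entries $+$, and the set $A(z)=\{i:z_i\ne-\}$ has at least $M$ elements. The correct plan is $z^*_i=\operatorname{sign}(\mu_i-\mu^*)$. The *list* of a plan consists of its $+$ arms followed by its $0$ arms, each group in order of labels.

Every window has an *owner* rank $k$ and a *target* arm $a$. Each player computes *seats* from its own plan as follows.

- The ranks other than $k$, in increasing order, get the first $M-1$ entries of the list that differ from $a$.
- Rank $k$ gets $a$ if $a\in A(z)$, and the $M$th entry of the list otherwise.

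A player plays its seat unless told otherwise. Two properties will be used.

**(S1)** Under every plan, the seats of the non-owners differ from the target.

**(S2)** Under $z^*$, the seats are $M$ distinct arms of maximal total mean. If the target is bad, the owner's seat has mean $\mu^*$.

Property (S2) holds because the seats are all optimal and include each of the at most $M-1$ arms marked $+$.

### B. Audits

An audit by rank $k$ in epoch $n$ takes $2N$ windows of $m_n$ slots, all owned by $k$. Their targets run through the arms twice. Let $z$ be the owner's plan.

In the first pass, the owner records the sample mean $\hat\mu_a$ of each $a\in A(z)$ over the window with target $a$. Let $x$ be the $M$th largest of these means, minus $2\gamma_n$.

In the second pass, the owner *tests* each $a\notin A(z)$ by playing it from the start of its window. After $j\ge1$ transitions observed in this window, let $V_j(s,s')$ be the transition counts and $\hat P_j$ the empirical transition matrix. The arm is *rejected* as soon as
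$$G_j:=\inf_{Q\in\mathcal Q_a:\ \mu(Q)>x}\ \sum_{s,s'}V_j(s,s')\ln\frac{\hat P_j(s,s')}{Q(s,s')}\ \ge\ \beta_n+\sqrt j. \tag{1}$$
Terms with zero count are omitted. After a rejection, the owner plays its seat for the rest of the window. If there is no rejection, it records the sample mean $\hat\mu_a$ over the window.

At the end of the audit, let $y$ be the $M$th largest recorded mean. The new plan marks $a$ with $+$ if $\hat\mu_a>y+2\gamma_n$ and with $0$ if $|\hat\mu_a-y|\le2\gamma_n$. All other arms, including the rejected ones, get $-$.

### C. Calls

A *call of size $w\ge2$* from rank $k'$ to rank $k$ on arm $a$ is a window of $3w$ slots with owner $k$ and target $a$. Its slots $w+1,w+3,\dots,3w-1$ are called *gaps*. Before the window, the caller $k'$ and the listener $k$ each decide privately whether to be *active*.

- An active caller plays $a$ in the gaps and its seat otherwise.
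- An active listener plays $a$ outside the gaps. In the gaps it plays the seat that its own plan assigns to $k'$.

An active listener obtains two strings of $w$ states of arm $a$, one from the first $w$ slots and one from the remaining non-gap slots. For each string it computes the frequencies of the pairs $(s,s')$ among the $w-1$ consecutive pairs. It *hears* the call if the two frequencies of some pair differ by more than $2w^{-1/4}$. An inactive listener hears nothing.

> **Audit-and-Call**
>
> All plans start as $(0,\dots,0)$. Epoch $n$ has three steps, with the windows of each step in a fixed order.
>
> 1. Rank 1, the *leader*, performs an audit and updates its plan.
> 2. For each rank $k\ge2$, all arms $a,i$ and each $v\in\{+,0,-\}$, there is a call of size $m_n$ from rank 1 to rank $k$ on arm $a$, labeled $(i,v)$. Each of the two players is active if and only if its own plan has $a\in A(z)$ and $z_i=v$. Rank $k$ is *confirmed* if, for every $i$, it hears some call labeled $(i,\cdot)$.
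> 3. Ranks $2,\dots,M$ are given the windows of one audit each. An unconfirmed player performs its audit. A confirmed player keeps its plan and plays its seats.

*Fig. 1. The Audit-and-Call policy.*

### D. Removing the Pre-Agreement

A policy is *anonymous* if all players run the same rule with independent private randomness and no assigned ranks. In the anonymous version of our policy, everyone starts with rank 1, and epoch $n$ opens with a *roll call* of $n^3$ rounds. Each round contains a call of size $2n^6$ for every ordered pair of different ranks and every arm.

Every player starts the roll call *calm*. In calls involving its rank, a calm player is active when the target is in $A(z)$, and an *alert* player is always active. A player *passes* a round if it hears every other rank on at least one arm.

A calm player who fails a round becomes alert for the rest of the roll call. An already alert player who fails a round draws a new rank uniformly from $\{1,\dots,M\}$. After the roll call, the players run Steps 1–3 with their current ranks.

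## IV. The Optimal Regret of Audit-and-Call

The first theorem shows that memory in a single optimal arm closes the gap between distributed and centralized learning.

**Theorem 1.** *Assume (A) or (B), and either collision convention. The following hold on every instance.*

*(a) Audit-and-Call satisfies*
$$\limsup_{t\to\infty}\frac{r(t)}{\ln t}\le MC^*<\infty,$$
*and the expected total number of slots with a collision is finite.*

*(b) If some optimal arm has memory, then Audit-and-Call satisfies*
$$\lim_{t\to\infty}\frac{r(t)}{\ln t}=C^*.$$

*(c) Every uniformly good policy, even a centralized one, satisfies $\liminf_{t\to\infty} r(t)/\ln t\ge C^*$.*

*Under (B), moreover,*
$$C^*\le\sum_{i\text{ bad}}\frac{\bar s^{\,2}}{\epsilon\,\Delta_i}. \tag{2}$$

*Proof:* The proof is in Appendix A. Part (c) is the classical argument of [1], [2], included for completeness. ∎

To compare with [16], give RUCB the same bounds $\bar s$ and $\epsilon$. Before an exploitation epoch starting at time $t$, every RUCB player has played every arm more than $D\ln t$ times. The conditions of [16, Theorem 1] force $D>1800\,\bar s^2|\mathcal S|_{\max}^2/(\epsilon\Delta_i^2)$ for each bad arm $i$, where $|\mathcal S|_{\max}=\max_i|\mathcal S_i|$. This exploration alone contributes $MD\sum_i\Delta_i$ to the regret constant. By (2), our constant is smaller by a factor of at least $1800|\mathcal S|^2_{\max}$ on every such instance. In case (b) it is smaller by a further factor $M$.

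Some prior knowledge is necessary for logarithmic regret. The proof of (c) applies to arbitrary families, so suppose the bound $\epsilon$ is dropped from (B). Add to a bad arm a new state $b\in(\mu^*,\bar s)$. Let it be entered from each old state with probability $\theta$, and left with probability $\theta^2$ for a state drawn from $\pi_i$. The new chain is reversible. As $\theta\to0$ its mean tends to $b$, while its divergence is $-\ln(1-\theta)\to0$. Hence $C^*=\infty$.

Without ranks, memory determines whether the players can coordinate at all.

**Theorem 2.** *Assume (A) or (B), and either collision convention.*

*(a) If some optimal arm has memory, anonymous Audit-and-Call satisfies $\limsup_{t\to\infty} r(t)/\ln t\le C^*$, and the expected total number of slots with a collision is finite.*

*(b) If any arm has memory, the same policy satisfies $r(t)=O(\ln^5t)$.*

*(c) On every i.i.d. instance, every anonymous policy has $r(t)\ge\mu^*t/N-c$.*

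*Proof:* The proof is in Appendix B. ∎

Finally, the memory assumption cannot be removed from Theorem 1(b), even by using another policy.

**Proposition 1.** *Assume (A) with $\mathcal S_i=\{1,2\}$ and $N\ge2M$. For every $\eta>0$ there is an i.i.d. instance with $C^*>0$ on which every uniformly good decentralized policy, with or without ranks, satisfies*
$$\liminf_{t\to\infty}\frac{r(t)}{\ln t}\ge\Big(1+\frac12+\dots+\frac1M-\eta\Big)C^*.$$

*Proof:* The proof is in Appendix C. ∎

## V. Conclusion

Under the exogenous restless model, the transitions caused by other players provide a way to coordinate. One optimal arm with memory suffices to attain the centralized regret constant without collision information or ranks.

The bounds are asymptotic, with lower-order terms that depend on the instance, and we have not addressed the cost of computing (1). The calls rely on passive arms being frozen, so the results do not extend to the endogenous model of [16]. The exact decentralized constant when no optimal arm has memory is not determined here.

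## Appendix A. Proof of Theorem 1

We use the following standard fact. For a finite irreducible chain $P$ with stationary law $\pi$ and any function $f$, the Poisson equation $g-Pg=f-\pi f$ has a solution. Aperiodicity is not required.

### 1) Regret and concentration

Let $E(u)$ be the set of arms engaged in slot $u$, and let $\xi_i(u)$ be the indicator of $i\in E(u)$. Write $s_i(u)$ for the state of arm $i$, and $Z(t)$ for the number of slots up to $t$ with a collision. Define the *loss* and its expected sum by
$$\ell(u)=\sum_{i=1}^M\mu_{\sigma(i)}-\sum_{i\in E(u)}\mu_i,\qquad \Lambda(t)=\mathbb E\sum_{u\le t}\ell(u).$$
We have $\sum_{i\le M}\mu_{\sigma(i)}=M\mu^*+\sum_i(\mu_i-\mu^*)^+$ and $\Delta_i\le\mu^*$. Therefore, with $a_k(u)$ the arm of player $k$,
$$\ell(u)\ \ge\ (M-|E(u)|)\mu^*+\sum_{i\in E(u)}\Delta_i\ \ge\ \sum_{k=1}^M\Delta_{a_k(u)}. \tag{3}$$

**Lemma 1** (cf. [2]). *For any policy, any arm $i$ and any function $f$ on $\mathcal S_i$,*
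$$\Big|\mathbb E\sum_{u\le t}\xi_i(u)\big(f(s_i(u))-\pi_if\big)\Big|\le c.$$
*Consequently,*
$$\Lambda(t)-c\le r(t)\le\Lambda(t)+c\,\mathbb EZ(t)+c. \tag{4}$$

*Proof:* Let $g$ solve the Poisson equation. Given all states and choices up to slot $u$, the expectation of $g(s_i(u))-g(s_i(u+1))$ is $\xi_i(u)(f(s_i(u))-\pi_if)$. The sum telescopes. For (4), take $f(s)=s$. The reward equals the sum of the engaged states, except in collision slots, where it may be smaller by a bounded amount. ∎

**Lemma 2** (cf. [21]). *Let $X_0,X_1,\dots$ be a finite irreducible chain with matrix $P$, and let $\bar f=\sum_{s,s'}\pi(s)P(s,s')f(s,s')$. There is a constant $c$ such that, for every starting state, every $j\ge1$ and every $\gamma\in(0,1]$,*
$$\Pr\Big(\Big|\frac1j\sum_{h=1}^jf(X_{h-1},X_h)-\bar f\Big|>\gamma\Big)\le ce^{-j\gamma^2/c}.$$

*Proof:* Let $g$ solve the Poisson equation for $s\mapsto\sum_{s'}P(s,s')f(s,s')$. The variables $f(X_{h-1},X_h)-\bar f+g(X_h)-g(X_{h-1})$ are bounded martingale differences. If $j\gamma\ge4\|g\|_\infty$, the event forces their sum to exceed $j\gamma/2$ in absolute value, and Azuma's inequality applies. Otherwise $j\gamma^2\le4\|g\|_\infty$, and the bound is trivial for large $c$. ∎

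### 2) The information numbers

**Lemma 3.** *Under (A) or (B), every bad arm satisfies $\lim_{x\uparrow\mu^*}K_i(x)=K_i(\mu^*)>0$. Under (B), also $K_i(\mu^*)\ge\epsilon\Delta_i^2/\bar s^2$.*

*Proof:* The function $K_i$ is nondecreasing, so its left limit $K^-$ at $\mu^*$ exists and is at most $K_i(\mu^*)$.

*Case (A).* We may assume $K^-<\infty$. Choose $Q_h\in\mathcal Q_i$ with $\mu(Q_h)>\mu^*-1/h$ and $I(P_i\|Q_h)\to K^-$. Pass to a subsequence converging to a matrix $Q$.

Bounded divergence keeps $Q_h(s,s')$ away from zero wherever $P_i(s,s')>0$. So $Q$ is irreducible and $I(P_i\|Q)=K^-$. The stationary laws converge to the unique stationary law of $Q$, which gives $\mu(Q)\ge\mu^*>\mu_i$. Hence $Q\ne P_i$ and $K^->0$.

In particular $|\mathcal S_i|\ge2$, so $b=\max\mathcal S_i$ exceeds $\mu(Q)$. For $\theta\in(0,1)$, multiply row $b$ of $Q$ by $1-\theta$ and add $\theta$ to its diagonal entry. Before normalization, this multiplies the stationary weight of $b$ by $1/(1-\theta)$ and preserves the other weights. The mean therefore increases strictly, and the divergence grows by at most $-\ln(1-\theta)$. Letting $\theta\to0$ gives $K_i(\mu^*)\le K^-$.

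*Case (B).* Let $Q\in\mathcal Q_i$ have stationary law $\rho$ and $I(P_i\|Q)<\infty$. Extend $\pi_i$ by zero, and put $f=\sqrt{\pi_i/\rho}$ and $F(s,s')=\pi_i(s)P_i(s,s')$. We use a standard estimate of Donsker–Varadhan type. Both marginals of $F$ equal $\pi_i$, so Jensen's inequality and the spectral theorem give
$$\begin{aligned}I(P_i\|Q)&=\sum_{s,s'} F(s,s')\ln\frac{F(s,s')}{\rho(s)f(s)Q(s,s')f(s')}\ \ge\ -\ln\langle f,Qf\rangle_\rho\\&\ge\ 1-\langle f,Qf\rangle_\rho\ \ge\ \epsilon\big(1-\langle f,1\rangle_\rho^2\big).\end{aligned}$$
By Cauchy–Schwarz, $1-\langle f,1\rangle_\rho^2$ is at least the squared total variation distance between $\pi_i$ and $\rho$. That distance is at least $|\mu(Q)-\mu_i|/\bar s$. This proves the stated lower bound.

For continuity, fix $\theta\in(0,1)$ and $b_0\in(\mu^*,\bar s)$. Choose $x<\mu^*$ with $(1-\theta)x+\theta b_0>\mu^*$. Given $Q$ as above with $\mu(Q)>x$, add a new state $b\in(b_0,\bar s)$ and define, for old states $s,s'$,
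$$Q'(s,s')=(1-\theta)Q(s,s'),\qquad Q'(b,s')=(1-\theta)\rho(s'),\qquad Q'(s,b)=Q'(b,b)=\theta.$$
This chain is reversible with stationary law $((1-\theta)\rho,\theta)$. Its nontrivial eigenvalues are $0$ and $1-\theta$ times those of $Q$. Thus $Q'\in\mathcal Q_i$ and $\mu(Q')>\mu^*$. It follows that
$$K_i(\mu^*)\le K_i(x)-\ln(1-\theta)\le K^--\ln(1-\theta).$$
Let $\theta\to0$. ∎

Lemma 3 gives $C^*<\infty$ and (2). For each bad arm $a$, fix a finite $\kappa_a$ with $0<\kappa_a<K_a(\mu^*)$.

### 3) Audits

A player who plays an arm in consecutive slots sees consecutive states of its chain, whatever the others do. The next two lemmas therefore need no assumption on the other players.

**Lemma 4.** *Condition on the past at the start of a test of arm $a$ in epoch $n$.*

*(i) If $\mu_a>x$, the arm is rejected with probability at most $ce^{-\beta_n}$.*

*(ii) If $a$ is bad, there is $x_a<\mu^*$ such that, whenever $x\ge x_a$, the expected number of plays of $a$ in the test is at most $\beta_n/\kappa_a+c$.*

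*The constants do not depend on $x$ or $n$.*

*Proof:* (i) The chain $P_a$ is feasible in (1). So a path that causes rejection at step $j$ has $P_a$-probability at most $e^{-\beta_n-\sqrt j}$ times its $\hat P_j$-probability. Paths with the same starting state and the same counts share $\hat P_j$, and their $\hat P_j$-probabilities sum to at most one. Counting the possible count matrices bounds the rejection probability by
$$e^{-\beta_n}\sum_{j\ge1}(j+1)^{|\mathcal S_a|^2}e^{-\sqrt j}\le ce^{-\beta_n}.$$

(ii) By Lemma 3, there are $x_a<\mu^*$ and a finite $\kappa'>\kappa_a$ with $K_a(x_a)\ge\kappa'$. Let $H=-\sum\pi_a(s)P_a(s,s')\ln P_a(s,s')$. Choose $\eta\in(0,1)$ so that $\kappa'':=(1-\eta)\kappa'-2\eta H>\kappa_a$.

Consider the whole trajectory of the arm from the start of the test. Let $U_j$ be the event that every count $V_j(s,s')$ lies within a factor $1\pm\eta$ of $j\pi_a(s)P_a(s,s')$. Lemma 2 gives $\sum_j\Pr(U_j^c)\le c$. On $U_j$, since $\hat P_j$ maximizes the likelihood,
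$$\sum V_j\ln\hat P_j\ge\sum V_j\ln P_a\ge-(1+\eta)jH.$$
Every term $-\ln Q(s,s')$ is nonnegative. So on $U_j$ every feasible $Q$ satisfies
$$-\sum V_j\ln Q\ge(1-\eta)j\big(H+I(P_a\|Q)\big)\ge(1-\eta)j(H+\kappa').$$
Hence $G_j\ge j\kappa''$ on $U_j$.

Choose $j_0$ such that $j\kappa''-\sqrt j\ge j\kappa_a$ for all $j\ge j_0$. For $j\ge\max(j_0,\beta_n/\kappa_a)$, the test can continue past step $j$ only on $U_j^c$. Summing over $j$ proves the claim. ∎

**Lemma 5.** *Condition on the past at the start of an audit in epoch $n$, and let $z$ be the owner's plan.*

*(i) The new plan differs from $z^*$ with probability at most $ce^{-\beta_n}\mathbf 1\{z\ne z^*\}+\delta_n$.*

*(ii) If $z=z^*$, the owner plays each bad arm $a$ at most $\beta_n/\kappa_a+c$ times in expectation.*

*Proof:* Finitely many epochs can be absorbed into the constants. So assume that $4\gamma_n$ is less than every nonzero $|\mu_a-\mu^*|$, and that $\mu^*-3\gamma_n\ge x_a$ for every bad $a$.

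Call a recorded mean *accurate* if $|\hat\mu_a-\mu_a|\le\gamma_n$. A recorded mean averages the first $m_n$ states of the arm's trajectory from the start of its window. By Lemma 2, some recorded mean is inaccurate with probability at most $ce^{-\sqrt{m_n}/c}\le\delta_n$.

(i) If the first-pass means are accurate, then $x\le\mu^*-\gamma_n$. By Lemma 4(i), each tested optimal arm is then rejected with probability at most $ce^{-\beta_n}$. When $z=z^*$, no optimal arm is tested.

Suppose that all recorded means are accurate and no optimal arm is rejected. Then $|y-\mu^*|\le\gamma_n$. Hence $\hat\mu_a-y$ is within $2\gamma_n$ of $\mu_a-\mu^*$ for every unrejected arm, and all arms are marked correctly.

(ii) If $z=z^*$ and the first-pass means are accurate, then $x\ge\mu^*-3\gamma_n$ and Lemma 4(ii) applies. The remaining event contributes at most $m_n\delta_n\le c$ plays. ∎

### 4) Calls

Say that a call is *correct* if the following holds for each active listener: it hears if and only if the target has memory and there is an active caller.

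**Lemma 6.** *Suppose that only active callers play the target in the gaps of a call of size $w$. Given the past, the call is incorrect with probability at most $ce^{-\sqrt w/c}$.*

*Proof:* Let $P$ and $\pi$ belong to the target. The first string is a trajectory of $P$, with stationary pair law $\pi(s)P(s,s')$. Without an active caller, the target is frozen in the gaps, so the second string is also a trajectory of $P$. With an active caller, the second string is a trajectory of $P^2$.

The positive law $\pi$ is stationary for $P^2$, so every state is recurrent for $P^2$. Given its first state, a trajectory of $P^2$ is thus an irreducible chain on a closed class, with some stationary law $\pi'$. Suppose that $\pi'(s)P^2(s,s')=\pi(s)P(s,s')$ for all $s,s'$. Summing over $s'$ gives $\pi'=\pi>0$, and then $P^2=P$. So the two stationary pair laws differ exactly when the target has memory and a caller is active.

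By Lemma 2, except with probability $ce^{-\sqrt w/c}$, all pair frequencies are within $w^{-1/4}$ of their stationary values. On this event the listener does not hear if the laws agree. If they differ, it hears once $4w^{-1/4}$ is below their largest entrywise difference. There are finitely many closed classes, and smaller $w$ are absorbed into $c$. ∎

With distinct ranks, (S1) guarantees the hypothesis of Lemma 6 whenever the listener is active, whatever the plans are. A call with no active listener is correct by definition.

### 5) The upper bounds

Let $B_n$ be the event that some player starts epoch $n$ with a plan other than $z^*$. Let $F_n$ be the event that, in epoch $n$, some call is incorrect or some performed audit returns a plan other than $z^*$. Each audit starts from its owner's plan at the beginning of the epoch. So Lemmas 5(i) and 6 give
$$\Pr(F_n)\le ce^{-\beta_n}\Pr(B_n)+\delta_n. \tag{5}$$

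Outside $F_n$, the leader holds $z^*$ after Step 1. A confirmed player with plan $z$ has heard a call labeled $(i,z_i)$ for every $i$. The leader was active in these calls, so $z=z^*$. An unconfirmed player obtains $z^*$ from its own audit. Therefore $B_{n+1}\subseteq F_n$.

Put $q_n=m_n\Pr(B_n)$. By (5) and the definition of $\beta_n$,
$$q_{n+1}\le\frac cn\,q_n+m_{n+1}\delta_n.$$
For large $n$ the right side is at most $q_n/4+4^{-n}$, so $q_n=O(2^{-n})$.

Call epoch $n$ *clean* if neither $B_n$ nor $F_n$ occurs. The epoch has at most $cm_n$ slots. The expected total length of all epochs that are not clean is therefore at most
$$\sum_ncm_n\Pr(B_n\cup F_n)\le c\sum_n(q_n+m_n\delta_n)<\infty. \tag{6}$$

In a clean epoch, all plans equal $z^*$ throughout. In each call, either both players are inactive, or both are active and exchange their seats in the gaps. By (S2), calls cause neither loss nor collisions. Audits cause no collisions either. Their only loss is $\Delta_a$ for each slot in which the owner tests a bad arm $a$. Together with (6), this gives $\mathbb EZ(\infty)<\infty$.

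If some optimal arm has memory, then in a clean epoch each rank $k\ge2$ hears every call labeled $(i,z_i^*)$ on that arm. All these players are confirmed, and only the leader audits. Put $\lambda=1$ in this case and $\lambda=M$ otherwise.

For $t$ in epoch $n$, (4), (6) and Lemma 5(ii) give
$$r(t)\le c+\lambda\sum_{h=1}^n\sum_{a\text{ bad}}\Delta_a\Big(\frac{\beta_h}{\kappa_a}+c\Big). \tag{7}$$
For $n\ge2$ we have $t\ge m_{n-1}$, so $n\le1+\sqrt{\log_2t}$. Consequently $n=o(\ln t)$ and
$$\sum_{h=1}^n\beta_h=\ln\frac{n!\,m_{n+1}}{m_1}\le(1+o(1))\ln t.$$
Divide (7) by $\ln t$, let $t\to\infty$, and then let $\kappa_a\uparrow K_a(\mu^*)$. This yields $\limsup r(t)/\ln t\le\lambda C^*$.

Part (a) and the upper bound in (b) follow. By (a), the policy is uniformly good, so (c) will complete the proof of (b).

### 6) The lower bound

Fix a uniformly good policy, a bad arm $j$, and $Q\in\mathcal Q_j$ with $\mu(Q)>\mu^*$ and $I:=I(P_j\|Q)<\infty$. Let $\Pr'$ refer to the instance in which $Q$ replaces $P_j$, with the same initial laws. Put $T=\sum_{u\le t}\xi_j(u)$.

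In the original instance, a slot that engages $j$ has loss at least $\Delta_j$. In the new instance, a slot that does not engage $j$ has loss at least $\mu(Q)-\mu^*$. By (4) and Markov's inequality, for every $\alpha>0$,
$$\Pr(T\ge t/2)+{\Pr}'(T<t/2)=o(t^{\alpha-1}). \tag{8}$$

Let $d(s)$ be the Kullback–Leibler divergence of $P_j(s,\cdot)$ from $Q(s,\cdot)$. Consider the history up to and including the transitions of slot $t$. By the chain rule, the divergence between its two laws is $\mathbb E\sum_{u\le t}\xi_j(u)d(s_j(u))$. By Lemma 1, this is at most $I\,\mathbb ET+c$.

The Bretagnolle–Huber inequality [22, Theorem 14.2] states that $\Pr(U)+\Pr'(U^c)\ge\frac12e^{-\mathrm{KL}(\Pr\|\Pr')}$ for every event $U$. With (8), it gives $\liminf\mathbb ET/\ln t\ge1/I$. Optimizing over $Q$ and using (3) and (4) proves (c). ∎

## Appendix B. Proof of Theorem 2

*Parts (a) and (b).* We first check that Lemma 6 applies to the roll call even when ranks are repeated. By (S1), a player whose rank is not the owner's plays the target only as an active caller. An active listener avoids the target in the gaps. An inactive listener has the target outside $A(z)$, so its seat is not the target.

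There are $O(n^3)$ calls of size $2n^6$. All are therefore correct except with probability $\delta_n$. Assume that they are, and that some arm has memory.

*Suppose the ranks are distinct at the start.* Nobody redraws after the first round, since all players began it calm. A player who passes that round has heard a call on an arm of its own set $A(z)$. That arm has memory, and the player is active on it in all later rounds. A player who fails the first round is active on all arms from then on. Thus, in every later round, each player calls on some arm with memory. Alert players listen on all arms and so pass. No rank changes.

*Suppose the ranks are not distinct at the start.* Some rank is vacant and cannot be heard. So everyone fails the first round and becomes alert. In each later round, everyone fails and redraws if a rank is vacant, and everyone passes otherwise. Generate the potential draws for all rounds in advance. The roll call can end with repeated ranks only if none of $n^3-1$ independent uniform rank vectors is a permutation. This has probability $(1-M!/M^M)^{n^3-1}\le\delta_n$.

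Hence, whatever the past, the ranks are distinct after the roll call of epoch $n$ except with probability $\delta_n$.

Now enlarge $F_n$ to include an incorrect call in the roll call, and repeated ranks at its start or end. The conclusion above, applied to epochs $n-1$ and $n$, shows that these events have probability at most $\delta_n$. Outside them, Lemma 6 applies to Step 2 as before. So (5), the inclusion $B_{n+1}\subseteq F_n$, and (6) remain valid. The epoch length is still $O(m_n+n^9)=O(m_n)$.

If some optimal arm has memory, then in a clean epoch every player passes every round and stays calm. Each call of the roll call is then either inactive on both sides or an exchange of seats. It causes no loss and no collision. Thus $\mathbb EZ(\infty)<\infty$ and (7) holds with $\lambda=1$, which proves (a).

For (b), charge a constant to every slot of every roll call. This adds $O(n^{10})=O(\ln^5t)$ to (7) with $\lambda=M$.

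*Part (c).* On an i.i.d. instance, the law of the choices and observations is unchanged if arm $i$ shows an independent draw $W_i(u)\sim\pi_i$ in each slot $u$. Given the array $W$, each player's choices are the same function of its own private randomness. They are therefore independent and identically distributed across players.

Two given players thus pick the same arm in slot $u$ with conditional probability $\sum_ip_i^2\ge1/N$, where $p$ is their common conditional law. By (3), a slot with a collision has loss at least $\mu^*$. The claim follows from (4). ∎

## Appendix C. Proof of Proposition 1

Fix a small $\zeta>0$. Let arm $i$ show state 2 independently with probability $p_i$, where
$$\tfrac12>p_1>\dots>p_M>\tfrac12-\zeta^2,\qquad p_j=q:=\tfrac12-\zeta\quad(j>M).$$
Put $\Delta=p_M-q$, and let $d$ be the divergence of Bernoulli$(q)$ from Bernoulli$(1/2)$. Let $T_i^k$ count the plays of arm $i$ by player $k$ up to slot $t$. On i.i.d. instances, each player's history has the law of a single-player bandit history. We apply the change of measure of [1] to each player separately.

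Fix $\theta\in(0,1/2)$, a player $k$, an arm $h\le M$, and a set $J$ of $M-h+1$ bad arms. Consider the event
$$U=\Big\{T_h^k\ge\frac t{2\,M!},\quad\sum_{j\in J}T_j^k\le\frac{(1-2\theta)\ln t}d\Big\}.$$
Let $\Pr'$ refer to the i.i.d. instance with $p_j=1/2$ for $j\in J$. There, $M$ arms are strictly better than $h$. By (3), (4) and uniform goodness, $\Pr'(U)=o(t^{\theta-1})$.

The log-likelihood ratio of player $k$'s history is a sum over its successive observations from $J$. Under $\Pr$, these give i.i.d. terms of mean $d$. By the strong law, with probability tending to one, all of the first $(1-2\theta)\ln t/d$ partial sums are at most $(1-\theta)\ln t$. Hence
$$\Pr(U)\le t^{1-\theta}{\Pr}'(U)+o(1)\to0.$$

Uniform goodness also implies that, with probability tending to one, the players occupy exactly the arms $1,\dots,M$ in at least $t/2$ slots. One assignment of players to these arms is then used at least $t/(2\,M!)$ times. Let $k(h)$ be the player it puts on arm $h$. Outside the finitely many events $U$, averaging over $J$ gives
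$$\sum_{j>M}T_j^{k(h)}\ge\frac{N-M}{M-h+1}\cdot\frac{(1-2\theta)\ln t}d.$$
Sum over $h$, use (3) and (4), and let $\theta\to0$. We obtain
$$\liminf_{t\to\infty}\frac{r(t)}{\ln t}\ge\frac{(N-M)\Delta}d\sum_{h=1}^M\frac1h. \tag{9}$$

It remains to compare $d$ with the common value $K$ of $K_j(\mu^*)$ for $j>M$. Note that $K\le d$ and $C^*=(N-M)\Delta/K>0$.

Let $Q$ move to state 2 with probability $u$ from state 1 and with probability $v$ from state 2. Its stationary probability $\rho$ of state 2 satisfies $\rho-q=(1-\rho)(u-q)+\rho(v-q)$. Pinsker's inequality and Cauchy–Schwarz give
$$I(P_j\|Q)\ge2\big[(1-q)(u-q)^2+q(v-q)^2\big]\ge\frac{2(\rho-q)^2}{1+(\rho-q)^2/(q(1-q))}.$$
The right side increases with $\rho-q$, which exceeds $\Delta$ when $\mu(Q)>\mu^*$. As $\zeta\to0$, we have $\Delta\sim\zeta$ and $d\sim2\zeta^2$, so $K/d\to1$. For small $\zeta$, (9) is the claimed bound. ∎
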